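\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}

\newcommand{\xs}{\boldsymbol{\alpha}^*}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\xh}{\hat{\boldsymbol{x}}}
\newcommand{\fb}{\boldsymbol{f}}
\newcommand{\fh}{\hat{\boldsymbol{f}}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\wb}{\boldsymbol{w}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Phii}{\boldsymbol{\Phi}}
\newcommand{\io}{\boldsymbol{I}_{\Lambda}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Performance Bound\\
for Expander-Based Compressed Sensing\\
under Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

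\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the bound of
Jafarpour, Willett, Raginsky and Calderbank on the expected $\ell_1$
error of MAP recovery from Poisson measurements taken with an expander
matrix. The existing proofs control the error in the measurement
domain by information-theoretic methods and then use expansion to
return to the signal domain. We instead estimate one probability, namely
that the decoder fails to output a given candidate. Two elementary
lemmas suffice. They yield the original inequality with smaller
constants and without its sparsity term, for every nonnegative sensing
matrix whose column sums are at most one.
\end{abstract}

\section{Introduction}

In \textit{compressed sensing} (CS) \cite{donoho,CRT}, a long signal is
reconstructed from a small number of linear measurements. When the
measurements are counts of photons or packets, the natural noise model
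is Poisson. Such noise is unbounded and its variance depends on the
signal, so guarantees designed for bounded or Gaussian noise do not
carry over directly.

Willett and Raginsky \cite{wr}, and Raginsky et al.\ \cite{rwhm},
analyzed penalized likelihood reconstruction in this model for dense
random matrices. Jafarpour, Willett, Raginsky and Calderbank
\cite{jwrc} turned to normalized adjacency matrices of expander graphs.
Their main result \cite[Theorem~4.6]{jwrc} concerns a maximum
\textit{a posteriori} (MAP) decoder that chooses among candidates of
unit $\ell_1$ norm. It bounds the expected $\ell_1$ error in terms of
the best tradeoff between approximation error and penalty.

The proof in \cite{jwrc} passes through four measures of discrepancy.
The error in the signal domain is bounded by the error in the
measurement domain, using the $\ell_1$ restricted isometry (RIP-1)
analysis of Berinde et al.\ \cite{berinde}. The latter error is bounded
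by a Hellinger distance. The Hellinger distance is bounded by a relative
entropy, using the formula for the affinity of two Poisson laws and the
risk bound of Li and Barron \cite{li}. Finally, the relative entropy is
bounded by a squared $\ell_1$ distance. The journal version
\cite{journal}, which allows candidates of any prescribed total
intensity, has the most streamlined proof we know of, and it keeps the
same outline.

This paper shows that the theorem of \cite{jwrc} needs none of these
steps. Any two candidates are within distance $2$ of each other, so it
is enough to fix a candidate and bound the probability that the decoder
outputs a different one. The argument has two elements:
\begin{itemize}
\item replacing the true signal by the candidate changes any
probability by at most the $\ell_1$ distance between them; and
\item when the candidate itself generates the data, the decoder misses
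it with probability at most twice its penalty.
\end{itemize}
The first is the classical total variation bound for Poisson laws; see
\cite[Section~4.1]{djs} for a version for point processes. The second
comes from a comparison of weighted likelihoods that is standard in the
theory of minimum description length; see Barron and Cover \cite{bc}
and Hutter \cite[Section~5]{hutter}. Both are proved below. Our
contribution is the observation that together they imply the theorem,
and in a stronger form.

\section{Sensing Matrices from Expander Graphs}
\label{sec:expander}

We first recall the matrices used in \cite{jwrc}. Logarithms are
natural, and $\preceq$ denotes the coordinatewise order.

\begin{definition}[Expander Graph]
Consider a bipartite graph with $n$ variable nodes, each of degree $d$,
and $m$ check nodes. It is a $(k,\epsilon)$-\textit{expander} if every
nonempty set $T$ of at most $k$ variable nodes has more than
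$(1-\epsilon)d|T|$ neighbors.
\end{definition}

Let $1\le k\le n/2$, let $A$ be the $m\times n$ adjacency matrix of a
$(2k,1/16)$-expander, and put $\Phii=A/d$. Every column of $\Phii$ is a
probability vector, and therefore
\begin{equation}
\label{flux}
\ub\succeq 0\quad\Longrightarrow\quad
\Phii\ub\succeq 0\ \text{ and }\ \|\Phii\ub\|_1\le\|\ub\|_1 .
\end{equation}
Our estimates use no other property of $\Phii$.

As in \cite{jwrc}, let $\Lambda$ be a set of at most $m$ variable nodes
such that every check node has a neighbor in $\Lambda$. Its indicator
vector $\io$ satisfies $\|\io\|_1\le m$.

\section{MAP Decoding under Poisson Noise}
\label{sec:poisson}

For $\ub\in\mathbb{R}^n_+$, let $P_{\ub}$ be the law of $m$ independent
Poisson counts with mean vector $\Phii\ub$. With the convention $0^0=1$,
\begin{equation}
\label{poisson}
P_{\ub}(\yb)=e^{-\|\Phii\ub\|_1}\prod_{j=1}^m
\frac{(\Phii\ub)_j^{y_j}}{y_j!},\qquad \yb\in\mathbb{Z}_+^m .
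\end{equation}
The unknown signal is $\xs\in\mathbb{R}^n_+$, and we observe
$\yb\sim P_{\xs}$. We write $\xs_{\overline S}$ for the vector obtained
by setting the $k$ largest entries of $\xs$ to zero.

The candidates and the decoder are exactly those of
\cite[Section~III]{jwrc}. Let $\Theta$ be a finite set of vectors
$\fb\succeq0$ with $\|\fb\|_1=1$. For a parameter $\lambda>0$, put
$$
\Gamma=\{\fb+\lambda\io:\ \fb\in\Theta\}.
$$
A candidate $\fb$ and its shift $\xb=\fb+\lambda\io$ carry the same
penalty $\pen(\fb)=\pen(\xb)\ge0$, and the penalties obey the
\textit{Kraft inequality}
\begin{equation}
\label{kraft}
\sum_{\xb\in\Gamma}\pi_{\xb}\le1,\qquad\text{where }
\pi_{\xb}=e^{-\pen(\xb)}.
\end{equation}
The decoder computes
\begin{equation}
\label{map}
\xh\in\argmin_{\xb\in\Gamma}
\bigl\{-\log P_{\xb}(\yb)+2\pen(\xb)\bigr\}
\end{equation}
and returns $\fh=\xh-\lambda\io\in\Theta$. Equivalently,
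$\xh=\xh(\yb)$ maximizes $\pi_{\xb}^2P_{\xb}(\yb)$ over $\Gamma$. Ties
may be broken by any rule.

\section{Performance of the MAP Decoder}
\label{sec:result}

The first lemma lets us change the signal that generates the data.

\begin{lemma}
\label{change}
For all $\ub,\vb\in\mathbb{R}^n_+$ and all $E\subseteq\mathbb{Z}_+^m$,
$$
|P_{\ub}(E)-P_{\vb}(E)|\le\|\ub-\vb\|_1 .
$$
\end{lemma}
\begin{IEEEproof}
Suppose first that $\ub\preceq\vb$, and let $t=\|\vb-\ub\|_1$. By
(\ref{flux}), $\Phii\ub\preceq\Phii\vb$ and
$\|\Phii\vb\|_1\le\|\Phii\ub\|_1+t$. Hence (\ref{poisson}) gives
\begin{equation}
\label{dominate}
P_{\vb}(\yb)\ge e^{-t}P_{\ub}(\yb)\qquad\text{for all }\yb .
\end{equation}
Summing over $E$, we get $P_{\ub}(E)-P_{\vb}(E)\le1-e^{-t}\le t$. The
same bound for the complement of $E$ reads
$P_{\vb}(E)-P_{\ub}(E)\le t$. For general $\ub$ and $\vb$, compare each
with their coordinatewise minimum $\wb$, and use
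$\|\ub-\wb\|_1+\|\vb-\wb\|_1=\|\ub-\vb\|_1$.
\end{IEEEproof}

The second lemma treats data generated by a member of $\Gamma$.

\begin{lemma}
\label{miss}
For every $\xb\in\Gamma$,
$$
P_{\xb}(\xh\ne\xb)\le2\pen(\xb).
$$
\end{lemma}
\begin{IEEEproof}
Let $q=P_{\xb}(\xh\ne\xb)$. Whenever $\xh(\yb)=\zb$, we have
$\pi_{\xb}^2P_{\xb}(\yb)\le\pi_{\zb}^2P_{\zb}(\yb)$. Summing over all
$\yb$ with $\xh(\yb)\ne\xb$ and using (\ref{kraft}) gives
$$
\pi_{\xb}^2\,q\le\sum_{\zb\ne\xb}\pi_{\zb}^2
\le\Bigl(\sum_{\zb\ne\xb}\pi_{\zb}\Bigr)^2\le(1-\pi_{\xb})^2 .
$$
Adding the inequality $(1-\pi_{\xb}^2)\,q\le1-\pi_{\xb}^2$, we obtain
$q\le2(1-\pi_{\xb})\le2\pen(\xb)$.
\end{IEEEproof}

We can now prove the main result. Inequality (\ref{original}) below is
Theorem~4.6 of \cite{jwrc}, with its original constants.

\begin{theorem}
\label{main}
For every $\xs\in\mathbb{R}^n_+$ and every $\lambda>0$,
\begin{multline}
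\label{strong}
\Ex\bigl[\|\xs-\fh\|_1\bigr]\le2\lambda m\\
+\min_{\fb\in\Theta}
\Bigl(3\|\xs-\fb\|_1+2\sqrt{2\pen(\fb)}\Bigr).
\end{multline}
In particular, if $\lambda\le\frac{1}{k\log(n/k)}$, then
\begin{align}
\Ex\bigl[\|\xs-\fh\|_1\bigr]
&\le3\lambda m+4\|\xs_{\overline S}\|_1\nonumber\\
&\quad+3\sqrt6\,\min_{\fb\in\Theta}
\Bigl(\sqrt{\tfrac{d}{\lambda}}
\bigl(\|\xs-\fb\|_1+\lambda m\bigr)\nonumber\\
&\hspace{8em}+\sqrt{2\pen(\fb)}\Bigr).
\label{original}
\end{align}
\end{theorem}
\begin{IEEEproof}
Fix $\fb\in\Theta$ and let $\xb=\fb+\lambda\io$. The distance
$\|\fb-\fh\|_1$ is zero if $\xh=\xb$, and is at most
$\|\fb\|_1+\|\fh\|_1=2$ otherwise. By the triangle inequality and
Lemma~\ref{change},
\begin{align}
&\Ex\bigl[\|\xs-\fh\|_1\bigr]
\le\|\xs-\fb\|_1+2P_{\xs}(\xh\ne\xb)\label{reduce}\\
&\quad\le\|\xs-\fb\|_1+2\|\xs-\xb\|_1+2P_{\xb}(\xh\ne\xb).\nonumber
\end{align}
Here $\|\xs-\xb\|_1\le\|\xs-\fb\|_1+\lambda m$. A probability is at
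most its square root, so Lemma~\ref{miss} gives
$P_{\xb}(\xh\ne\xb)\le\sqrt{2\pen(\fb)}$. This proves (\ref{strong}).

If $\lambda\le\frac{1}{k\log(n/k)}$, then $\lambda\le1/\log2<6d$, and
so $3\sqrt6\sqrt{d/\lambda}\ge3$. Thus (\ref{original}) follows from
(\ref{strong}) term by term.
\end{IEEEproof}

The order-of-magnitude estimate that follows the theorem in
\cite[Eq.~(10)]{jwrc} has no term in $\lambda m$. It is stated for
$m=O(k\log(n/k))$ and $\lambda\ll\frac{1}{k\log(n/k)}$, so that
$\lambda m\le1$. To recover it, apply (\ref{dominate}) to
$\fb\preceq\xb$. Together with Lemma~\ref{miss}, this gives
$P_{\fb}(\xh\ne\xb)\le2e\pen(\fb)$, and hence
$P_{\fb}(\xh\ne\xb)\le2\sqrt{2\pen(\fb)}$. Comparing $P_{\xs}$ with
$P_{\fb}$ instead of $P_{\xb}$ in (\ref{reduce}), we get
$$
\Ex\bigl[\|\xs-\fh\|_1\bigr]\le\min_{\fb\in\Theta}
\Bigl(3\|\xs-\fb\|_1+4\sqrt{2\pen(\fb)}\Bigr).
$$
This is the estimate in question, with the factor $\sqrt k\log(n/k)$
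on the approximation error replaced by $3$ and the term
$\|\xs_{\overline S}\|_1$ removed.

\begin{remark}
Expansion can be dispensed with because \cite{jwrc} normalizes the
candidates to unit intensity. A signal of unit intensity produces
$\yb=0$ with probability at least $1/e$, and whatever a decoder outputs
on that event is at distance at least $1$ from one of any two standard
basis vectors. So every decoder has worst-case expected error at least
$1/e$ on $1$-sparse signals of unit norm, for every matrix satisfying
(\ref{flux}). Jiang, Raskutti and Willett \cite{jrw} study a related
low-intensity regime for the squared error. For candidates of norm at
most $L$, our argument gives a penalty term proportional to $L$. The
later result \cite[Theorem~III.1]{journal} uses expansion to obtain one
proportional to $\sqrt L$, which is better at high intensity. We do not
claim a new proof of that result.
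\end{remark}

\section{Conclusions}
\label{sec:conclusion}

We have derived the performance bound of \cite{jwrc} from the Poisson
probability formula and the Kraft inequality, by bounding the
probability that the MAP decoder misses a fixed candidate. The proof
uses no RIP-1, Hellinger distance or relative entropy. It replaces the
factor $3\sqrt{6d/\lambda}$ on the approximation error by $3$, and it
assumes nothing about the sparsity or the norm of the true signal.

\end{document}
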